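# A Fair-Coin Proof of the Equilibrium Theorem for Sensor Reliability Evaluation without the Ground Truth

Claude

*Autonomous unpublished manuscript*

***Abstract*—Yazidi, Hammer, Samouylov and Herrera-Viedma introduced a game in which binary sensors join one of two groups and are paid for agreeing with the other members. Their main theorem states that the pure Nash equilibria are exactly the two profiles that separate the reliable sensors from the unreliable ones. We prove it by a single averaging argument. A suitable random choice between a reliable and an unreliable sensor behaves like a fair coin. If the two share a group, the chosen sensor earns less than 1/2 on average by staying and at least 1/2 by leaving. As in the original setting, errors are independent and both types of sensor are present. The proof also allows each sensor to have its own correctness probability, different from 1/2.**

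***Index Terms*—Sensor Reliability, Nash Equilibrium, Averaging Argument, Learning Automata.**

## I. Introduction

A system that fuses the readings of several sensors needs to know which of them to trust. When the true value is never revealed, the available evidence is how often the sensors agree with one another.

Yazidi, Oommen and Goodwin [2] used this evidence to classify sensors with Learning Automata (LA) and majority voting. Yazidi and Herrera-Viedma [3] replaced the vote by a continuous feedback. Both works require the population as a whole to favor the truth. Deceptive populations were treated in [4].

Yazidi, Hammer, Samouylov and Herrera-Viedma [1] dispensed with conditions on the average reliability by turning the problem into a game. Their main result [1, Theorems 3 and 4] is that the pure Nash equilibria of this game are exactly the two perfect partitions of the sensors. A related paper approaches the identification problem through replicator dynamics [5]. We have not compared our argument with its text, and the only earlier proof of the equilibrium theorem known to us is the one in [1].

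That proof starts from two utility formulas, for whose derivation it refers to [3], and runs through 27 further numbered displays. Its uniqueness part first treats the profiles with an empty group. It then takes a group containing both types, compares its composition with that of the other group, and splits into two cases according to which type should leave. Each case has its own monotonicity argument.

We also look for the deviator inside a mixed group, but we do not determine who it is. We draw it at random from one reliable and one unreliable member, with odds that make the drawn sensor correct half of the time. Every third sensor then agrees with it with probability exactly 1/2, so the compositions of both groups drop out.

The ingredients are standard. The noise model is the one-coin case of the model of Dawid and Skene [6]. The product form of pairwise agreement, Eq. (4) below, is well known in unsupervised ensemble learning; see Parisi et al. [7, Lemma 1] and Ma et al. [8]. Proving existence by taking an expectation is the basic step of the probabilistic method [9]. Utilities that average over the other members of a group appear in modified fractional hedonic games [10], [11], and segregation with a bounded number of groups was studied by Milchtaich and Winter [12]. Our proofs use no result of these works as a premise.

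This paper contributes the following:

- A self-contained proof of [1, Theorems 3 and 4] that neither counts the types within a group nor compares the compositions of the groups.
- By the same proof, an extension from two reliability levels to arbitrary correctness probabilities different from 1/2, assuming pairwise independent errors and at least one sensor of each type.

Section II recalls the learning rule, which is needed only for a corollary. Section III states the model. Section IV defines the game and proves the theorem. Section V gives a numerical illustration, and Section VI concludes.

## II. Stochastic Learning Automata

In the scheme of [1], player $i$ keeps a probability $y_i$ of choosing action 1. In each round the players draw their actions $a_i\in\{0,1\}$ independently, receive rewards $r_i\in[0,1]$, and update

$$y_i\leftarrow y_i+\lambda r_i(a_i-y_i),\qquad 0<\lambda<1 .$$

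Let $D_i(y)$ be the expected reward of action 1 minus that of action 0 for player $i$, when the others randomize according to $y$. It is a polynomial in the coordinates other than $y_i$. The expected increment of $y_i$ is $\lambda y_i(1-y_i)D_i(y)$, so the *mean dynamics* of the scheme on $[0,1]^N$, for $N$ players, are

$$\dot y_i=y_i(1-y_i)D_i(y). \tag{1}$$

## III. Modeling the Problem

Sensors $1,\dots,N$ observe an unknown bit $T$. Sensor $i$ reports a bit $x_i$, which equals $T$ with probability $p_i\neq 1/2$. It is *reliable* if $p_i>1/2$ and *unreliable* if $p_i<1/2$. We assume that there is at least one sensor of each type and that the events $\{x_i=T\}$ are pairwise independent.

The setting of [1] is the special case in which the $p_i$ take only two values, $p_R>1/2>p_U$. Independence enters there through the utility formulas [1, Eqs. (4) and (5)].

## IV. Solution: A Fair-Coin Argument

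### A. Construction of the game

The game is that of [1]. Each sensor joins group 0 or group 1, independently of the current readings. If $C$ is the set of the other members of its group, sensor $i$ receives

$$r_i=\begin{cases}1, & C=\varnothing,\\[2pt] \dfrac{|\{k\in C: x_k=x_i\}|}{|C|}, & C\neq\varnothing.\end{cases} \tag{2}$$

Its utility is the expectation of $r_i$. With $c_{ik}=\Pr(x_i=x_k)$, this is

$$u_i(\varnothing)=1,\qquad u_i(C)=\frac1{|C|}\sum_{k\in C}c_{ik}\quad (C\ne\varnothing). \tag{3}$$

Thus, if $i$ belongs to group $A$ and the other group is $B$, it earns $u_i(A\setminus\{i\})$ by staying and $u_i(B)$ by switching.

A profile is a *pure Nash equilibrium* if no sensor gains by switching alone. The equilibrium is *strict* if every sensor loses by doing so. A *perfect partition* places all reliable sensors in one group and all unreliable sensors in the other. There are two such profiles.

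### B. Theoretical results

Two distinct sensors agree when both are right or both are wrong. Hence

$$c_{ik}=p_ip_k+(1-p_i)(1-p_k)=\tfrac12+2\left(p_i-\tfrac12\right)\left(p_k-\tfrac12\right). \tag{4}$$

In particular, $c_{ik}>1/2$ for sensors of the same type and $c_{ik}<1/2$ for sensors of opposite types.

**Theorem 1.** *Under the assumptions of Section III, both perfect partitions are strict Nash equilibria.*

*Proof.* Each sensor is alone or among its own type, so it earns more than $1/2$. The other group is nonempty and consists of the opposite type, so switching would earn it less than $1/2$. □

**Theorem 2.** *Under the assumptions of Section III, the game has no other pure Nash equilibrium.*

*Proof.* In any other profile, some group $A$ contains a reliable sensor $i$ and an unreliable sensor $j$. Let $B$ be the other group. Since $p_j<1/2<p_i$, we can draw $I\in\{i,j\}$ at random so that $\mathbf E[p_I]=1/2$. By (4),

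$$\mathbf E[c_{Ik}]=\tfrac12\qquad\text{for every }k\notin\{i,j\}. \tag{5}$$

The companions of $I$ in $A$ are the other member of the pair, who contributes $c_{ij}<1/2$, and $|A|-2$ sensors covered by (5). Every member of $B$ is also covered by (5), and an empty $B$ pays 1. Therefore

$$\mathbf E\big[u_I(A\setminus\{I\})\big]=\frac{c_{ij}+(|A|-2)/2}{|A|-1}\;<\;\frac12\;\le\;\mathbf E\big[u_I(B)\big]. \tag{6}$$

So at least one of $i$ and $j$ gains by switching. □

This completes the proof of the main theorem of [1].

*Remark 1.* The proof also bounds the incentive to leave. By (4) and (6), one of $i$ and $j$ gains at least

$$\frac{2\,(p_i-\frac12)(\frac12-p_j)}{|A|-1}. \tag{7}$$

*Remark 2.* Both theorems remain true if the reward for being alone is any constant $\sigma\ge 1/2$. In Theorem 1 staying then earns at least $1/2$, which suffices, and (6) is unchanged. No $\sigma<1/2$ works for all populations. Indeed, take $N=2$ with $p_1>1/2>p_2$ so close to $1/2$ that $c_{12}>\sigma$. Then sharing a group is an equilibrium.

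The consequence for learning follows by the usual linearization at pure profiles, as in Sastry, Phansalkar and Thathachar [13].

**Corollary 3.** *Under the assumptions of Section III, the two perfect partitions are locally asymptotically stable for the mean dynamics (1). Every other pure profile is unstable.*

*Proof.* Fix a pure profile $a$. Let $\Delta_i$ be the gain of sensor $i$ from switching at $a$, and put $z_i=|y_i-a_i|$. Then (1) reads

$$\dot z_i=z_i(1-z_i)\big(\Delta_i+O(\|z\|)\big).$$

At a perfect partition every $\Delta_i$ is negative by Theorem 1, so $z$ decays exponentially if it starts small enough. At any other profile some $\Delta_i$ is positive by Theorem 2. The edge on which all other coordinates of $z$ vanish is invariant, and on it $\dot z_i=\Delta_i z_i(1-z_i)$ leads away from $a$. □

The convergence statement for the stochastic algorithm [1, Theorem 5] is a separate matter. It is obtained in [1] by quoting [13] together with the equilibrium theorem, and Theorems 1 and 2 supply the same input to that step. Corollary 3 is local, and we make no claim here about global convergence.

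## V. Numerical Illustration

Take $(p_R,p_U)=(0.8,\,0.1)$, one of the settings of [1]. The agreement probability is $0.68$ for two reliable sensors, $0.82$ for two unreliable sensors and $0.26$ for a mixed pair. The draw in Theorem 2 selects the reliable sensor with probability $4/7$.

Let $A$ consist of two reliable sensors, one of them $i$, and one unreliable sensor $j$. By staying, $i$ earns $0.47$ and $j$ earns $0.26$. Table I lists their exact gains from switching.

| Other group $B$ | $\Delta_i$ | $\Delta_j$ | $\frac47\Delta_i+\frac37\Delta_j$ |
|---|---|---|---|
| One reliable sensor | 0.21 | 0 | 0.12 |
| One unreliable sensor | −0.21 | 0.56 | 0.12 |
| One of each type | 0 | 0.28 | 0.12 |
| Empty | 0.53 | 0.74 | 0.62 |

TABLE I. Gains from leaving a mixed group.

Which sensor profits depends on $B$, and this is what the case distinction of [1] resolves. The weighted gain is the same for every nonempty $B$ and equals the quantity in (7).

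## VI. Conclusion

For binary sensors with pairwise independent errors, with both types present and none correct exactly half of the time, the pure Nash equilibria of the game of [1] are precisely the two perfect partitions. Both directions follow by comparing utilities with $1/2$, the agreement rate of a fair coin. In a perfect partition, every sensor earns more than $1/2$ by staying and less by leaving. In a mixed group, a suitably drawn member earns on average less than $1/2$ by staying and at least $1/2$ by leaving.
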